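# Counting and Dating Structural Changes in Autoregressions with Stable, Unit and Explosive Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of an unknown number of breaks in an autoregression of any fixed order whose regimes may be stable, integrated, nearly integrated or explosive, in any sequence. The characteristic roots are bounded, and the errors are conditionally sub-Gaussian martingale differences with conditional variance bounded below. If the explosive roots of each regime are simple and separated from its other roots, a penalty of order $\log T$ recovers the number of breaks without trimming and dates them with bounded error. This holds for a bounded number of breaks of fixed size, with regimes longer than a power of $\log T$. For i.i.d. Gaussian errors the critical penalty is $2\log T$ per break, so Schwarz's criterion is consistent. Under conditions on break strength, variants cover shrinking breaks, many breaks, and regressors generated by linear systems with polynomially bounded inputs. The condition on explosive roots cannot be dropped. For every autoregression with a repeated explosive root, we construct a fixed-size break into it that is missed by every procedure which uniformly avoids false alarms in nearby constant-coefficient models.

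**JEL Classification:** C13, C22

**Key Words:** Change point; Explosive root; Schwarz criterion; Self-normalized martingale; Unit root

## 1 Introduction

The structural changes of greatest interest in economic time series often alter the nature of the dynamics. Inflation gains or loses a unit root, or an asset price passes from a random walk to a bubble and then collapses. The general theory of multiple breaks excludes such cases. Yao (1988) proves that Schwarz's criterion finds the number of shifts in a normal mean. Bai and Perron (1998) develop least squares for regressions whose second moments stabilize within regimes. Davis et al. (2006) and Chan et al. (2014) treat autoregressions with stationary regimes. Qian and Su (2016) seek a procedure that needs neither trimming nor a prespecified number of breaks, admits lagged dependent variables, and avoids unverifiable conditions on the Gram matrices of short segments. They tune a group fused Lasso by an information criterion. Their mixing and moment conditions again exclude unit and explosive roots, although the regressors in their application are highly persistent.

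Nonstationary regimes have been treated one configuration at a time. Kejriwal and Perron (2008) study cointegrating regressions, and Kejriwal (2020) counts switches between I(0) and I(1) regimes. Chong (2001), Harvey et al. (2017), Pang et al. (2018, 2021) and Kurozumi and Skrobotov (2023) analyze first-order models with a short, prescribed list of regimes. These papers use weaker moment conditions than ours, and several obtain limit distributions. To our knowledge, no earlier result covers an arbitrary lag order together with an unknown sequence of stable, unit root and explosive regimes.

There are two obstacles. First, one must bound the fit that least squares extracts from noise on every segment. The usual martingale bound (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) involves the log determinant of the Gram matrix, which is of order $T$ in an explosive regime. For general predetermined regressors such a dependence on scale cannot be removed (Chen et al., 2026). Second, each regime inherits its initial values from its predecessor, and they may be exponentially large. Results for a single regime with general roots (Lai and Wei, 1983; Sarkar and Rakhlin, 2019) are not uniform in these values.

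We show that both obstacles can be overcome when explosive roots are simple, and that they cannot be overcome in general. The errors are conditionally sub-Gaussian martingale differences with conditional variance bounded below, and the roots are bounded.

1. If the explosive roots are separated from the other roots, the fit to noise on any segment has a chi-square tail up to a polynomial factor. The bound is uniform in the segment length, the roots and the initial values.
2. Untrimmed penalized least squares therefore counts and dates all sufficiently strong breaks. With i.i.d. Gaussian errors and a bounded number of fixed-size breaks that are not too close together, any penalty $\kappa\log T$ with $\kappa>2$ works. No smaller constant works for all such models.
3. Every autoregression with a repeated explosive root can be entered through a break of fixed size whose law is contiguous to mixtures of models with no break.

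The third result is related to the inconsistency of least squares in vector autoregressions with common explosive roots (Phillips and Magdalinos, 2013). Here it occurs in a scalar model, where least squares would be consistent without the break, and it affects every procedure.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the appendix.

NOTATION. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values of $A$. $L$ is the lag operator and $F$ the forward shift. Positive constants $c$ and $C$ may change between occurrences. Unless stated otherwise, they depend only on the order $p$ and the constant $B$ of Section 3. We write w.p.a.1 for "with probability approaching one".

## 2 Penalized Estimation of Autoregressions with Multiple Breaks

### 2.1 The model

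Let

$$y_t=\beta_t^{0\prime}x_t+u_t,\qquad \beta_t^0=\alpha_j^0\ \text{ for }T_{j-1}^0\le t<T_j^0,\quad j=1,\dots,m^0+1,\tag{2.1}$$

where $T_0^0=1$ and $T_{m^0+1}^0=T+1$. Write $\mathcal T^0=\{T_1^0,\dots,T_{m^0}^0\}$, $I_j^0=T_j^0-T_{j-1}^0$ and $I_{\min}=\min_jI_j^0$.

Except in Section 3.4, $x_t=(1,y_{t-1},\dots,y_{t-p})'$ and $\alpha_j^0=(\mu_j,\phi_j')'$. Factor

$$a_j(z)=1-\sum_{i=1}^p\phi_{j,i}z^i=\prod_{i=1}^p(1-\rho_{j,i}z).$$

We call the $\rho_{j,i}$ the *roots* of regime $j$. A root is *explosive* if its modulus exceeds one. The initial values are unrestricted. The coefficients, break dates and error distributions may depend on $T$, so the limit statements below hold along arbitrary sequences of models satisfying the assumptions.

We measure the strength of break $j$ by the error that the best constant coefficient makes in the conditional mean over a window around it:

$$\mathcal J_j(d)=\inf_\alpha\sum_{t=T_j^0-d}^{T_j^0+d-1}[x_t'(\alpha-\beta_t^0)]^2,\qquad \mathcal J(d)=\min_j\mathcal J_j(d),\qquad 2d\le I_{\min}.$$

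### 2.2 Penalized least squares estimation

For a set $\mathcal T\subset\{2,\dots,T\}$ of $m$ dates, let $SSR(\mathcal T)$ be the residual sum of squares when each segment is fitted separately. Let $\hat{\mathcal T}=\{\hat T_1<\dots<\hat T_{\hat m}\}$ minimize

$$IC(\mathcal T)=\log SSR(\mathcal T)+m\gamma_T/T\qquad\text{over all }\mathcal T\text{ with }m\le\bar m.\tag{2.2}$$

Segments of any length are allowed. This is the form of criterion used by Qian and Su (2016), minimized here over all partitions, which can be done by dynamic programming (Bai and Perron, 2003). Schwarz's criterion has $\gamma_T=(p+2)\log T$. Let $\hat\beta_t$ be the fitted coefficients, and put

$$\mathcal L=\sum_{t=1}^T[x_t'(\hat\beta_t-\beta_t^0)]^2.$$

## 3 Asymptotic Properties

### 3.1 The fit to noise within a regime

Fix constants $B\ge2$ and $\nu\in[1/B,1]$.

**Assumption A1.** For a filtration $\{\mathcal F_t\}$, $x_t$ is $\mathcal F_{t-1}$-measurable and $u_t$ is $\mathcal F_t$-measurable. For some $\sigma>0$ and all real $\lambda$,

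$$E(e^{\lambda u_t}\mid\mathcal F_{t-1})\le e^{\lambda^2\sigma^2/2},\qquad E(u_t^2\mid\mathcal F_{t-1})\ge\nu\sigma^2.$$

**Assumption A2.** All roots have modulus at most $B$. Each root $\rho$ with $|\rho|>1+B/T$ is simple and lies at distance at least $(|\rho|-1)/B$ from the other roots of its regime.

A1 allows bounded conditional and unconditional heteroskedasticity. For i.i.d. Gaussian errors $\nu=1$. Unlike Qian and Su (2016), we exclude serial correlation and heavy tails.

For fixed coefficients, A2 holds with some $B$ exactly when no explosive root is repeated. Apart from the bound on the modulus, it is automatic for a regime with at most one explosive root. It permits unit and seasonal roots of any multiplicity, roots local to unity, and mildly integrated or mildly explosive roots. It imposes no relation between different regimes.

For an interval $I$, let $Q_I$ be the squared length of the projection of $(u_t)_{t\in I}$ on the column space of $(x_t')_{t\in I}$.

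**Theorem 3.1** *Suppose that A1–A2 hold and that $I=\{s+1,\dots,s+n\}$ lies in one regime. Then, almost surely, for all $\tau\ge3$,*

$$P(Q_I>\sigma^2\tau\mid\mathcal F_s)\le\tau^Ce^{-\tau/2}.$$

The exponent $1/2$ is best possible, since the intercept alone contributes a $\chi_1^2$ variable under Gaussian errors. The bound does not involve $n$, $T$ or the initial values. The proof shows that the Gram matrix is within a factor $\tau^C$ of one of at most $\tau^C$ matrices known at time $s$. Only this factor, and not the size of the Gram matrix, then enters the martingale bound.

### 3.2 Consistency and the choice of penalty

**Assumption A3.** (i) $m^0\le\bar m$ and $\bar m\gamma_T=o(T)$. (ii) If $m^0\ge1$, there are integers $D=D_T\to\infty$ with $2D\le I_{\min}$ such that $\mathcal J(D)/(\sigma^2m^0\gamma_T)\to\infty$ in probability.

Lemma C.1 shows that $\mathcal J_j(d)\ge c\sigma^2d\|\phi_{j+1}-\phi_j\|^2$ with high probability, whatever the roots. So if the slopes change by at least $J$ at each break, any $D\le I_{\min}/2$ with $DJ^2/(m^0\gamma_T)\to\infty$ will do for the penalties used below.

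**Theorem 3.2** *Suppose that A1–A3 hold and*

$$\liminf_{T\to\infty}\frac{\nu\gamma_T}{\log T+m^0\log D}>2,$$

*where $m^0\log D=0$ if $m^0=0$. Then*

*(i) $P(\hat m=m^0\text{ and }|\hat T_j-T_j^0|<D\text{ for all }j)\to1$;*

*(ii) $\mathcal L=O_P(\sigma^2(1+m^0\log D))$.*

For breaks of fixed size the conditions become explicit and the rates improve.

**Corollary 3.3** *Suppose that A1–A2 and A3(i) hold, that $m^0$ is bounded, and that $I_{\min}/(\log T)^{2p+3}\to\infty$. For some fixed $\delta>0$, let each break satisfy one of the following:*

*(a) $\|\phi_{j+1}-\phi_j\|\ge\delta$;*

*(b) $\phi_{j+1}=\phi_j$ and $|\mu_{j+1}-\mu_j|\ge\delta\sigma$.*

*If $\gamma_T=\kappa\log T$ with $\kappa>2/\nu$, then $P(\hat m=m^0)\to1$ and*

$$\hat T_j-T_j^0=O_P(1),\qquad \mathcal L=O_P(\sigma^2),\qquad \hat\phi_j-\phi_j=O_P((I_j^0)^{-1/2}).$$

*If every break is of type (a), it suffices that $I_{\min}/\log T\to\infty$.*

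Thus Schwarz's criterion is consistent for every piecewise Gaussian autoregression with constant error variance, fixed coefficients, fixed distinct break fractions and no repeated explosive root. The user need not know which regimes are stationary. The bound on $\mathcal L$ is in the metric of the observed regressors, so it gives faster rates in directions where they grow.

The constant in the penalty cannot be lowered.

**Theorem 3.4** *Let $y_t=\rho y_{t-1}+u_t$ with fixed $\rho>1$, $y_0=0$, i.i.d. standard normal errors and no break. If $p=1$, $\bar m\ge1$ and $\gamma_T=\kappa\log T$ with $\kappa<2$, then $P(\hat m\ge1)\to1$.*

### 3.3 Many breaks

The dependence on $m^0$ can be removed if a bound on $\sigma$ is known. We use the principle of the simplest adequate model, as in Frick et al. (2014). Call an interval *homogeneous* if splitting any of its subintervals in two lowers the residual sum of squares by at most $\eta_T$. Let $\tilde T_1<\dots<\tilde T_{\tilde m}$ define a partition into the fewest homogeneous intervals.

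**Theorem 3.5** *Suppose that A1–A2 hold and $\eta_T\ge7\sigma^2\log T$. Then $P(\tilde m\le m^0)\to1$, with no restriction on the number or spacing of the breaks. If also $P(\mathcal J(D)>4\eta_T)\to1$ for some $D\le I_{\min}/2$, then w.p.a.1 $\tilde m=m^0$ and $|\tilde T_j-T_j^0|<D$ for all $j$.*

Take $\eta_T=7\sigma^2\log T$, and suppose the slopes change by at least $J$ at each break. By Lemma C.1, regimes of length $CJ^{-2}\log T$ then suffice, however many there are.

### 3.4 General regressors

Now let $x_t\in\mathbb R^p$ in (2.1) be arbitrary, and compute $SSR$ with the coefficients of each segment restricted to $\|\alpha\|\le R_T$.

**Assumption A4.** (i) For each regime there is a nonrandom matrix $A_j$ with $\|A_j\|\le B$ whose eigenvalues satisfy the conditions of A2. (ii) W.p.a.1, $\|x_t-A_jx_{t-1}\|\le T^B$ for all $j$ and all $t$ such that $t-1$ and $t$ lie in regime $j$. (iii) $\max_j\|\alpha_j^0\|\le R_T\le\sigma T^B$.

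With $A_j=0$, A4 admits all predetermined regressors of polynomial size, including trends and persistent predictors with feedback from $u_t$. Companion matrices add lagged dependent variables, or lags of a vector autoregression, with roots as in A2. No mixing condition and no lower bound on any Gram matrix is needed beyond the break strength in A3.

**Theorem 3.6** *There is $C_0=C_0(p,B)$ with the following property. If A1, A3 and A4 hold and $\gamma_T\ge C_0(m^0+1)\log T$, then Theorem 3.2(i) holds and $\mathcal L=O_P(\sigma^2(m^0+1)\log T)$.*

### 3.5 Repeated explosive roots

Let $a$ be any fixed autoregressive polynomial with a repeated explosive root $\rho$. Write $a=b\pi^2$, where $\pi(z)=1-\rho z$ if $\rho$ is real and $\pi(z)=(1-\rho z)(1-\bar\rho z)$ otherwise. Let $d$ be the degree of $\pi$, and put

$$\pi^*(z)=z^d\pi(1/z),\qquad \check\pi=\pi^*/\pi^*(0).$$

Passing from $\pi$ to $\check\pi$ replaces $\rho$ by $1/\rho$. Note that $|\pi^*(0)|=|\rho|^d$.

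Put $n=\lfloor2T/3\rfloor$ and fix $s>0$. Let the $\varepsilon_t$ be independent centered normal variables with standard deviation $1$ for $t\le n$ and $s$ for $t>n$. With zero initial values, define the laws

$$P_T:\qquad (b\pi\check\pi)(L)y_t=\varepsilon_t/\pi^*(0)\ \ (t\le n),\qquad a(L)y_t=\varepsilon_t\ \ (t>n);$$

$$P_{T,\delta}:\qquad (b(\pi-\delta)\check\pi)(L)y_t=\varepsilon_t/\pi^*(0)\ \ (1\le t\le T).$$

Here $\delta(z)=\delta_1z+\dots+\delta_dz^d$ with $\delta\in\mathbb R^d$. Under $P_T$ the coefficients have one break of fixed size. Under $P_{T,\delta}$ they are constant.

**Theorem 3.7** *If events $E_T$ satisfy $\sup_{\|\delta\|\le1/T}P_{T,\delta}(E_T)\to0$, then $P_T(E_T)\to0$. In particular, any procedure that reports no break w.p.a.1, uniformly over these $P_{T,\delta}$, reports no break w.p.a.1 under $P_T$.*

For $s=1$, the laws $P_{T,\delta}$ are time-invariant autoregressions with i.i.d. Gaussian errors, and the error variance under $P_T$ changes at the break. For $s=|\rho|^{-d}$, the errors under $P_T$ are i.i.d., and those under $P_{T,\delta}$ are heteroskedastic as A1 permits.

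Corollary 3.3 and Theorem 3.7 give a dichotomy for fixed coefficients under A1. Breaks among regimes without repeated explosive roots can always be counted and dated. Every other regime can be preceded by one that hides the break.

## 4 An Illustration

Consider an AR(2) with i.i.d. normal errors and zero initial values. Its roots are $(1.1,\,1/1.1)$ in the first two thirds of the sample and $(1.1,\,\rho_2)$ in the last third. Use Schwarz's criterion, so that $\kappa=4$, with $\bar m$ fixed and positive.

For every fixed real $\rho_2\notin\{1.1,\,1/1.1\}$, Corollary 3.3 says that the criterion finds exactly one break w.p.a.1 and dates it with bounded error.

For $\rho_2=1.1$, the coefficients jump from about $(2.009,-1)$ to $(2.2,-1.21)$, and the criterion finds **no** break w.p.a.1. To see this, take $s=1/1.1$ in Theorem 3.7. The laws $P_{T,\delta}$ satisfy A1–A2 with $2/\nu=2.42<4$, so Theorem 3.2 applies to them uniformly.

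The mechanism is simple. After the break, the path contains the terms $Y\rho^t$ and $Z(t-n)\rho^{t-n}$, where $Y$ and $Z$ are of order one. The first is inherited from the earlier regime and is so large that an exponentially small change in $\rho$ absorbs the second. What remains is a stationary process, and its spectrum is unchanged, up to scale, when $\rho$ is replaced by $1/\rho$.

## 5 Conclusion

Under A1, counting and dating sufficiently strong breaks in an autoregression requires neither stationarity nor trimming. For bounded roots and fixed coefficients, the only obstruction is a repeated explosive root, and it affects all procedures. We have not derived limit distributions for the break dates. Serially correlated and heavy-tailed errors also remain open.

# APPENDIX

## A Some Technical Lemmas

By rescaling, we take $\sigma=1$ in Appendices A–E. In Appendices A and B we fix an interval within one regime, relabel it $1,\dots,n$, drop the index $j$, and condition on $\mathcal F_0$. "Nonrandom" then means $\mathcal F_0$-measurable. Write $X=(x_1,\dots,x_n)'$, $u=(u_1,\dots,u_n)'$, $G=X'X$, $S=X'u$ and $Q=Q_I$.

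**Lemma A.1** *Let A1 hold, let $A$ be a nonrandom real matrix, and let $\tau\ge2$.*

*(i) $P(\|Au\|^2>4\tau\|A\|^2)\le2e^{-\tau}$ and $P(\|u\|^2>6n)\le e^{-n}$. If $A$ is an orthogonal projection of rank $k$, then $P(\|Au\|^2>\tau)\le2\tau^{k/2}e^{-\tau/2}$.*

*(ii) If $\Theta=\sum_{i\ge k}s_i(A)^2>0$, then $P(\|Au\|^2\le\nu\Theta/2)\le2e^{-ck}$.*

*(iii) For nonrandom $V\succ0$,*

$$E\big[\det(I+V^{-1}G)^{-1/2}\exp\{S'(G+V)^{-1}S/2\}\big]\le1.$$

**Proof.** (i) Iterating A1 gives $Ee^{\lambda'u}\le e^{\|\lambda\|^2/2}$. Integrating over a Gaussian $\lambda$ gives $Ee^{\theta\|Au\|^2/2}\le\det(I-\theta A'A)^{-1/2}$ when $\theta s_1(A)^2<1$. Apply Markov's inequality with $\theta=1/(2\|A\|^2)$, $\theta=1/2$ and $\theta=1-1/\tau$, respectively.

(ii) Replace each singular value $s_i$ by $\min(s_i,s_k)$ and divide by $s_k$. It then suffices to bound $P(u'Wu\le\nu\operatorname{tr}W/2)$ when $0\preceq W\preceq I$ and $\operatorname{tr}W\ge k$. Since $E(u_t^4\mid\mathcal F_{t-1})\le16$, for $\theta>0$ we have

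$$E\exp\Big(-\theta\sum_tW_{tt}u_t^2\Big)\le\exp\{(-\theta\nu+8\theta^2)\operatorname{tr}W\}.$$

Let $W_o$ be the off-diagonal part of $W$. It has trace zero and operator norm at most one. The form $u'W_ou$ is affine in each coordinate. By A1, replacing $u_n,u_{n-1},\dots,u_1$ in turn by independent standard normals can only increase $Ee^{-\theta u'W_ou}$; this is the argument of Ziemann (2025). Hence, for $\theta\le1/4$,

$$Ee^{-\theta u'W_ou}\le\det(I+2\theta W_o)^{-1/2}\le e^{2\theta^2\operatorname{tr}W}.$$

Apply Markov's inequality to each part with $\theta=\nu/64$ and deviation $\nu\operatorname{tr}W/4$.

(iii) Integrate $Ee^{v'S-v'Gv/2}\le1$ over $v\sim N(0,V^{-1})$. This is the method of mixtures of de la Peña et al. (2004). ■

From now on assume A2, $n\ge4p$ and $\tau\ge3$. Constant factors can then be absorbed into $\tau^C$.

Put $b_0=\max(B,4p)$. Among the $p+1$ values $n\log r=b_0,b_0+2,\dots,b_0+2p$, choose one with $|n\log|\rho_i|-n\log r|\ge1$ for all $i$. Then $r^n\le C$, and

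$$|1-\rho_iz|\ge1/(2n)\quad\text{on the circle }|z|=1/r.\tag{A.1}$$

Let $\mathcal D=\{i:|\rho_i|>r\}$. These roots have modulus greater than $1+B/T$, so A2 applies to them. For $i\in\mathcal D$ put

$$\boldsymbol\rho_i=(\rho_i,\dots,\rho_i^n)',\qquad \ell_i=\lceil1/\log|\rho_i|\rceil.$$

Note that $|\rho_i|^{\ell_i}\le eB$ and $p\ell_i\le n/2$. Define

$$\chi(z)=(z-1)\prod_{i=1}^p(z-\rho_i),\qquad \chi_0(z)=\chi(z)\Big/\prod_{i\in\mathcal D}(z-\rho_i).$$

Let $\mathcal E$ and $\mathcal E_0$ consist of the first $n$ terms of the complex sequences annihilated by $\chi(F)$ and $\chi_0(F)$, respectively. Then $\dim\mathcal E=p+1$. Let $\Pi$ be the orthogonal projection on $\mathcal E^\perp$, which is a real matrix.

**Lemma A.2** *If $g=g_0+\sum_{i\in\mathcal D}w_i\boldsymbol\rho_i$ with $g_0\in\mathcal E_0$, then*

$$\|g_0\|+\sum_{i\in\mathcal D}|w_i|\,\|\boldsymbol\rho_i\|\le C\|g\|.$$

**Proof.** Fix $i\in\mathcal D$ and write $\rho=\rho_i$, $\ell=\ell_i$. Let $\lambda$ be one of the other $p$ roots of $\chi$, and put $\omega=\lambda/\rho$. By A2, $|1-\omega|\ge1/(B^2\ell)$.

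Let $c_0=1/(2B^2)$. Some $h\in\{1,\dots,\ell\}$ has $|1-\omega^h|\ge c_0$. Otherwise $|\sum_{k<\ell}\omega^k|\ge\ell/2$, and so $|1-\omega^\ell|\ge c_0$, a contradiction. Let $h_\lambda$ be the least such $h$. Minimality gives $|\omega|^{h_\lambda}\le2B$, and hence $|\lambda|^{h_\lambda}\le C$.

The filter $\prod_\lambda(F^{h_\lambda}-\lambda^{h_\lambda})$ has degree $H\le p\ell\le n/2$, and the absolute values of its coefficients sum to at most $C$. It annihilates every component of $g$ except $w_i\boldsymbol\rho_i$, which it multiplies by a factor of modulus at least $c_0^p$. Therefore

$$|w_i|^2\sum_{t\le n-H}|\rho|^{2t}\le C\|g\|^2.$$

Also $\|\boldsymbol\rho_i\|^2\le(1+|\rho|^{2H})\sum_{t\le n-H}|\rho|^{2t}$ and $|\rho|^H\le C$. This bounds $|w_i|\|\boldsymbol\rho_i\|$. The triangle inequality then bounds $\|g_0\|$. ■

For $v=(v_0,q_1,\dots,q_p)'$ write $q(z)=\sum_iq_iz^i$, so that $(Xv)_t=v_0+q(L)y_t$. Let $\sum_jf_jz^j$ be the Laurent expansion of $f=q/a$ on $|z|=1/r$. Define

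$$N_q=(f_{t-k})_{t,k=1}^n,\qquad z_l=r^{-1}e^{2\pi\mathrm il/n},\qquad |q|_*^2=\sum_{l=1}^n|f(z_l)|^2.$$

The matrix $N_q$ is real, and $|\cdot|_*$ is a Euclidean norm on $\mathbb R^p$.

Part (i) of the next lemma is a version of the classical splitting of an explosive series (Anderson, 1959; Lai and Wei, 1983). Part (iii) removes the initial values by projection, as Andrews et al. (2026) do for a first-order model.

**Lemma A.3** *(i) There are nonrandom linear maps $g_0(v)\in\mathcal E_0$ and $\theta_i(v)\in\mathbb C$, and nonrandom numbers $\zeta_i$, such that*

$$Xv=g_0(v)+\sum_{i\in\mathcal D}Z_i\theta_i(v)\boldsymbol\rho_i+N_qu,\qquad Z_i=\zeta_i+\sum_{k=1}^n\rho_i^{-k}u_k.$$

*If $q=0$, then $g_0(v)=(v_0,\dots,v_0)'$.*

*(ii) $\|N_q\|\le C|q|_*$, and $\sqrt n\,|\rho_i|^{-n}|\theta_i(v)|\,\|\boldsymbol\rho_i\|\le C|q|_*$ for $i\in\mathcal D$.*

*(iii) $\sum_{i\ge k}s_i(\Pi N_q)^2\ge ck^{-4p}|q|_*^2$ for $1\le k\le n-2p$.*

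**Proof.** (i) Let $\psi_j^+$ be the Taylor coefficients of $1/a$, set to zero for $j<0$. Let $\psi_j$ be its Laurent coefficients on the circle. The poles inside the circle are the simple poles $1/\rho_i$, $i\in\mathcal D$. Partial fractions therefore give

$$\psi_j^+=\psi_j+\sum_{i\in\mathcal D}c_i\rho_i^j\quad(j\in\mathbb Z),\qquad c_i\ne0.$$

For $1-p\le t\le n$ we have $y_t=h_t+\sum_{k=1}^n\psi_{t-k}^+u_k$, where $h$ solves the recursion with the same initial values and zero errors. Since $\chi(F)h=0$, we can write $h_t=h_t^0+\sum_{\mathcal D}c_i\zeta_i\rho_i^t$ with $\chi_0(F)h^0=0$. Apply $q(L)$, and set $g_0(v)=v_0+q(L)h^0$ and $\theta_i(v)=c_iq(1/\rho_i)$.

(ii) Let $z$ be on the circle, and let $w_1,\dots,w_p$ be distinct grid points $z_l$ within angle $2\pi k/n$ of $z$, where $k\ge1$. Lagrange interpolation of $q(z)/z$ gives $|q(z)|\le Ck^{p-1}\sum_j|q(w_j)|$. By (A.1), $|a(w_j)|\le Ck^p|a(z)|$. Hence

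$$|f(z)|\le Ck^{2p-1}\sum_{j=1}^p|f(w_j)|.\tag{A.2}$$

Use the $p$ nearest grid points and integrate over the circle. Parseval's identity and $r^n\le C$ yield

$$n\sum_{|j|\le n}f_j^2\le C|q|_*^2.$$

This proves the first bound. For $j<0$ we have $f_j=-\sum_{\mathcal D}\theta_i(v)\rho_i^j$. Lemma A.2, applied to $(f_{t-n-1})_{t=1}^n$, proves the second.

(iii) The vectors $e^{(l)}=(z_l^{-t})_{t=1}^n$ form a basis. Define $C_q$ by $C_qe^{(l)}=f(z_l)e^{(l)}$. Both $\sum_{k=1}^n\psi_{t-k}z_l^{-k}$ and $z_l^{-t}/a(z_l)$ solve $a(L)\eta_t=z_l^{-t}$ for $1\le t\le n$. Their difference solves the homogeneous equation, so $(N_q-C_q)e^{(l)}\in\mathcal E$. Thus $\Pi N_q=\Pi C_q$, and

$$s_i(\Pi N_q)\ge s_{i+p+1}(C_q).$$

The matrix $C_q$ is conjugate to a normal matrix with eigenvalues $f(z_l)$, by way of $\operatorname{diag}(r,\dots,r^n)$, whose condition number is at most $C$. Consequently

$$\sum_{i\ge k}s_i(\Pi N_q)^2\ge c\sum_{l\notin\mathcal K}|f(z_l)|^2,$$

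where $\mathcal K$ indexes the $k+p$ largest values of $|f(z_l)|$. Each point of $\mathcal K$ has $p$ grid points outside $\mathcal K$ within $k+2p$ steps. So (A.2) gives $|q|_*^2\le Ck^{4p}\sum_{l\notin\mathcal K}|f(z_l)|^2$. ■

**Lemma A.4** *(i) With probability at least $1-Ce^{-cn}$, $\|Xv\|^2\ge cn\|q\|^2$ for all $v$.*

*(ii) Outside an event of probability at most $\tau^Ce^{-\tau/2}$, either $Q\le\tau$ or*

$$\|N_qu\|\le\tau^C|q|_*\quad\text{and}\quad|q|_*\le\tau^C\|Xv\|\quad\text{for all }v.\tag{A.3}$$

**Proof.** Define the matrix $K_q$ by $K_qu=((1-L)q(L)u_t)_{t=p+2}^n$. This vector results from applying $(1-L)a(L)$ to $Xv$, so

$$\|K_qu\|\le C\|Xv\|.\tag{A.4}$$

Also, $K_q$ is linear in $q$ and $s_1(K_q)\le C\|q\|$.

(i) If $\|q\|=1$, then $\|K_q\|^2\ge cn$. Lemma A.1(ii), with $k$ a small multiple of $n$, gives $\|K_qu\|^2\ge cn$ with probability at least $1-2e^{-cn}$. On the event $\|u\|^2\le6n$, a net of sufficiently small constant mesh extends this to all unit $q$. Now use (A.4).

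(ii) The first bound in (A.3) fails with probability at most $Ce^{-\tau}$. This follows from Lemmas A.1(i) and A.3(ii), applied to a basis that is orthonormal for $|\cdot|_*$. For the second bound, let $C_1$ be large and distinguish two cases.

*Case 1: $n\ge C_1\tau$.* By Lemma A.3(i), $\|Xv\|\ge\|\Pi N_qu\|$. Fix $q$ with $|q|_*=1$. Lemmas A.1(ii) and A.3(iii), with $k$ a suitable multiple of $\tau$, give $\|\Pi N_qu\|\ge\tau^{-C}$ with probability at least $1-2e^{-\tau}$. By the first bound in (A.3), a net with $\tau^C$ points extends this to the whole unit sphere.

*Case 2: $n<C_1\tau$.* By (A.1), $|q|_*\le\tau^C\|q\|$. It therefore suffices to bound $\|q\|$ by $\tau^C\|Xv\|$.

Let $\|q\|=1$. The polynomial $(1-z)q(z)/z$ has degree at most $p$ and coefficient norm at least $c$. By Lagrange interpolation, its modulus is below $cn^{-p}$ at no more than $p$ of the $n$th roots of unity. Now $K_q$ is the circulant matrix with symbol $(1-z)q(z)$, with $p+1$ rows deleted. Hence there is a nonrandom orthogonal projection $P_q$ of rank at most $2p+1$ such that

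$$\|u\|^2\le\|P_qu\|^2+Cn^{2p}\|K_qu\|^2.$$

We may assume $\|u\|^2\le4\tau n$, by Lemma A.1(i). Take a net of the unit sphere with mesh $\tau^{-C_2}$. Suppose that $Q>\tau$ and that $\|Xv\|\le\tau^{-C_2}$ for some $v$ with $\|q\|=1$. If $C_2$ is large, (A.4) shows that the nearest net point $\tilde q$ satisfies $Cn^{2p}\|K_{\tilde q}u\|^2\le1$. Since $Q\le\|u\|^2$, we get $\|P_{\tilde q}u\|^2>\tau-1$. By Lemma A.1(i) and a union bound, this has probability at most $\tau^Ce^{-\tau/2}$. ■

**Lemma A.5** *For $i\in\mathcal D$, let $\bar Z_i=\max(|Z_i|,\sqrt n\,|\rho_i|^{-n})$. With probability at least $1-Ce^{-\tau}$, $\log\bar Z_i$ lies in a nonrandom interval of length $C\tau$.*

**Proof.** Drop the index $i$. Since $\sum_{k\ge1}|\rho|^{-2k}\le\ell/2$, Lemma A.1(i) gives $|Z-\zeta|\le\sqrt{2\ell\tau}$ with probability at least $1-2e^{-\tau}$. This settles the case $|\zeta|\ge2\sqrt{2\ell\tau}$.

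Otherwise $|Z|\le3\sqrt{2\ell\tau}$. Put $n_1=\lceil C_3\tau\rceil\ell$ with $C_3$ large, so that $|\rho|^{n_1}\le e^{C\tau}$. It suffices to show that $\bar Z\ge\sqrt\ell\,|\rho|^{-n_1}$. This is immediate if $n\le n_1$.

For $n>n_1$, let $\xi_0=\zeta$, $\xi_t=\rho\xi_{t-1}+u_t$ and $b_t=\operatorname{Re}(\rho\xi_{t-1})$. Since $1-|\rho|^{-2}\ge1/(2\ell)$,

$$|\xi_{n_1}|^2\ge\sum_{t\le n_1}\Big(\frac{b_t^2}{2\ell}+2b_tu_t\Big)+\sum_{t\le n_1}u_t^2.$$

By A1, $\exp\{-\sum b_tu_t/(2\ell)-\sum b_t^2/(8\ell^2)\}$ has mean at most one. So the first sum is at least $-4\ell\tau$ with probability at least $1-e^{-\tau}$. By Lemma A.1(ii), the second is at least $\nu n_1/4$ with probability at least $1-2e^{-\tau}$. For large $C_3$ we obtain $|\xi_{n_1}|^2\ge8\ell\tau$.

Finally, $\rho^{n_1}Z-\xi_{n_1}=\sum_{k=n_1+1}^n\rho^{n_1-k}u_k$ has modulus at most $\sqrt{2\ell\tau}$ with probability at least $1-2e^{-\tau}$. Thus $|\rho|^{n_1}|Z|\ge\sqrt\ell$. ■

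## B Proof of Theorem 3.1

If $n<4p$, use $Q\le\|u\|^2$ and Lemma A.1(i). Otherwise, for a positive vector $w=(w_i)_{i\in\mathcal D}$, define a nonrandom positive definite matrix $V_w$ by

$$v'V_wv=\|g_0(v)\|^2+\sum_{i\in\mathcal D}w_i^2|\theta_i(v)|^2\|\boldsymbol\rho_i\|^2+|q|_*^2.$$

By Lemma A.5, there is a nonrandom set $\mathcal W$ of at most $\tau^C$ vectors such that, with probability at least $1-Ce^{-\tau}$, some $w\in\mathcal W$ has $w_i\le\bar Z_i\le ew_i$ for all $i$. Suppose that this holds and that (A.3) holds.

Lemma A.3(i) gives $G\preceq\tau^CV_w$. Conversely, (A.3) gives $\|Xv-N_qu\|\le\tau^C\|Xv\|$. Lemma A.2 then bounds $\|g_0(v)\|$ and each $|Z_i||\theta_i(v)|\|\boldsymbol\rho_i\|$ by $\tau^C\|Xv\|$. By Lemma A.3(ii) and (A.3), the same holds with $\bar Z_i$ in place of $|Z_i|$. Hence

$$K^{-1}V_w\preceq G\preceq KV_w,\qquad K=\tau^C.\tag{B.1}$$

Put $V=V_w/(K\tau)$. Under (B.1), $V\preceq G/\tau$ and $\det(I+V^{-1}G)\le\tau^C$. If also $Q=S'G^{-1}S>\tau$, then

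$$S'(G+V)^{-1}S\ge\frac{Q}{1+1/\tau}>\tau-1.$$

For each fixed $w$, Lemma A.1(iii) bounds the probability of this joint event by $\tau^Ce^{-\tau/2}$. Sum over $\mathcal W$ and add the exceptional probabilities of Lemmas A.4(ii) and A.5. ■

## C Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Fix a small $\epsilon>0$. Constants in this proof may also depend on $\epsilon$. For a set $\mathcal T$ of $m$ dates, let $Q(\mathcal T)$ be the sum of $Q_I$ over the segments defined by $\mathcal T\cup\mathcal T^0$. Theorem 3.1 and successive conditioning give

$$E\exp\{Q(\mathcal T)/(2+2\epsilon)\}\le C^{m+m^0+1}.\tag{C.1}$$

We take a weighted union bound in the manner of Birgé and Massart (2001). Let

$$\omega(t)=\min\{\log T,\ (1+\epsilon)\log(1+\operatorname{dist}(t,\mathcal T^0))\},$$

with $\omega(t)=\log T$ if $m^0=0$. Then $\sum_te^{-\omega(t)}\le1+Cm^0$, and so $\sum_{\mathcal T}\prod_{t\in\mathcal T}e^{-\omega(t)}\le e^{1+Cm^0}$. By (C.1) and Markov's inequality, there is $\Xi=O_P(1)$ such that, simultaneously for all $\mathcal T$,

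$$Q(\mathcal T)\le2(1+\epsilon)\Big\{\sum_{t\in\mathcal T}\omega(t)+C(m+m^0)+\Xi\Big\}.$$

Let $U=\sum_tu_t^2$. On each segment of $\hat{\mathcal T}\cup\mathcal T^0$, the difference $v=\hat\beta_t-\beta_t^0$ is constant, and

$$2u'Xv-\|Xv\|^2\le(1+\epsilon)Q_I-\frac{\epsilon}{1+\epsilon}\|Xv\|^2.$$

Summing gives $U-SSR(\hat{\mathcal T})\le(1+\epsilon)Q(\hat{\mathcal T})-\epsilon\mathcal L/(1+\epsilon)$.

On the other hand, $IC(\hat{\mathcal T})\le IC(\mathcal T^0)$ and $SSR(\mathcal T^0)\le U$. By A3(i),

$$U-SSR(\hat{\mathcal T})\ge U\big(1-e^{-(\hat m-m^0)\gamma_T/T}\big)=\hat\gamma(\hat m-m^0),\tag{C.2}$$

where $\hat\gamma=(1+o(1))\gamma_TU/T$. By A1 and Chebyshev's inequality, $\nu-o_P(1)\le U/T\le1+o_P(1)$. So for small $\epsilon$, w.p.a.1,

$$2(1+\epsilon)^4(\log T+m^0\log D)\le\hat\gamma\le2\gamma_T.$$

Combining the upper and lower bounds on $U-SSR(\hat{\mathcal T})$ gives

$$\frac{\epsilon\mathcal L}{1+\epsilon}+\hat\gamma(\hat m-m^0)\le2(1+\epsilon)^2\Big\{\sum_{t\in\hat{\mathcal T}}\omega(t)+C(\hat m+m^0)+\Xi\Big\}.\tag{C.3}$$

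First use $\omega\le\log T$. Then (C.3) gives $\mathcal L\le Cm^0\gamma_T+O_P(1)$. If no estimated date were at distance less than $D$ from $T_j^0$, we would have $\mathcal L\ge\mathcal J_j(D)$. By A3(ii), w.p.a.1 every true date has such a neighbor. These neighbors are distinct because $2D\le I_{\min}$. Thus $k=\hat m-m^0\ge0$, and

$$\sum_{t\in\hat{\mathcal T}}\omega(t)\le(1+\epsilon)m^0\log D+k\log T.$$

If $k\ge1$, the right side of (C.3) is at most $2k\{(1+\epsilon)^3+o_P(1)\}(\log T+m^0\log D)$, which is less than $k\hat\gamma$ w.p.a.1. Hence $k=0$, which proves (i). Now (C.3) reads

$$\mathcal L\le C\sum_j\log(1+|\hat T_j-T_j^0|)+Cm^0+O_P(1),\tag{C.4}$$

which proves (ii). ■

**Lemma C.1** *Suppose that A1–A2 hold and $2d\le I_{\min}$.*

*(i) With probability at least $1-Ce^{-cd}$, $\mathcal J_j(d)\ge cd\|\phi_{j+1}-\phi_j\|^2$.*

*(ii) Let $\phi_{j+1}=\phi_j$, $\Delta=\mu_{j+1}-\mu_j$ and $h=\lfloor d^{1/(2p+3)}\rfloor$. With probability at least $1-Ce^{-ch}$, $\mathcal J_j(d)\ge ch\min(1,\Delta^2)$.*

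**Proof.** Both claims are vacuous for bounded $d$. For (i), apply Lemma A.4(i) to each half of the window.

For (ii), place the break at time $0$ and write $v=\alpha-\alpha_j^0$. We must bound from below the norm over $-d\le t<d$ of

$$g_t=v_0+q(L)y_t-\Delta\mathbf 1\{t\ge0\}.$$

With $\lambda$ running over the $p+1$ roots of $\chi$, put

$$H(z)=\prod_\lambda\frac{1-\lambda^hz^h}{\max(1,|\lambda|^h)}=(1-z)a(z)R(z).$$

The absolute coefficient sums of $H$ and $R$ are at most $2^{p+1}$ and $h^{p+1}$. For $0\le t<(p+1)h\le d$,

$$H(L)g_t=R(L)q(L)\big\{(1-L)u_t+\Delta\mathbf 1\{t=0\}\big\}-\Delta H(L)\mathbf 1\{t\ge0\}.$$

Write $H(z)=(1-z^h)H_1(z^h)$. The geometric mean of $|H_1|$ on the unit circle is one, so the coefficient vector of $H_1$ has norm at least one. Therefore the last term in the display has norm at least $|\Delta|\sqrt h$ over this range of $t$.

With the stated probability, the errors $u_t$ involved have norm at most $C\sqrt h$. Also $\|q\|\le C\|g\|/\sqrt d$ for all $v$, by Lemma A.4(i) on the left half of the window. Hence

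$$|\Delta|\sqrt h\le C\|g\|\big\{1+h^{p+1}d^{-1/2}(\sqrt h+|\Delta|)\big\}\le C(1+|\Delta|)\|g\|.\qquad\blacksquare$$

**Proof of Corollary 3.3.** Choose $D\le I_{\min}/2$ with $\log D=o(\log T)$ and $D/(\log T)^{2p+3}\to\infty$. If all breaks are of type (a), require only $D/\log T\to\infty$. Lemma C.1 verifies A3(ii), so Theorem 3.2 applies.

Put $d_j=|\hat T_j-T_j^0|$. W.p.a.1, $\mathcal L\ge\sum_j\mathcal J_j(d_j)$, where $\mathcal J_j(0)=0$. The exceptional probabilities in Lemma C.1 are summable in $d$. So, with probability arbitrarily close to one, $\mathcal J_j(d)\ge c_\delta d^{1/(2p+3)}$ for all $j$ and all $d$ between a sufficiently large constant and $D$. Comparison with (C.4) gives $d_j=O_P(1)$, and then $\mathcal L=O_P(1)$.

W.p.a.1 the middle half of regime $j$ lies in estimated segment $j$. Lemma A.4(i) then gives $cI_j^0\|\hat\phi_j-\phi_j\|^2\le\mathcal L$. ■

## D Proofs of Theorems 3.4 and 3.5

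**Proof of Theorem 3.4.** A split after time $t$ lowers the residual sum of squares by at least $Q_{[1,t]}-Q_{[1,T]}$. By Theorem 3.1, $Q_{[1,T]}=O_P(1)$. Also $SSR(\emptyset)/T\to1$ in probability. It is therefore enough to show that

$$\max_{t<T}Q_{[1,t]}\ge(2-o_P(1))\log T.$$

We have $y_k=\rho^kZ+O_P(T)$ uniformly in $k\le T$, where $Z=\sum_{k\le T}\rho^{-k}u_k$ and $1/Z=O_P(1)$. Let $l=\lceil(\log T)^2\rceil$. Uniformly in $t\ge T/2$, the normalized vector $(y_{k-1})_{k\le t}$ is, up to sign, within $O_P(\rho^{-l})$ of the normalized vector $(\rho^k\mathbf 1\{k>t-l\})_{k\le t}$.

Hence $Q_{[1,t]}^{1/2}\ge|\Gamma_t|-o_P(1)$ uniformly in such $t$, where $\Gamma_t$ is standard normal and depends only on $u_{t-l+1},\dots,u_t$. The multiples of $l$ in $[T/2,T)$ give $T^{1-o(1)}$ independent variables $\Gamma_t$. Their largest square is $(2+o_P(1))\log T$. ■

**Proof of Theorem 3.5.** There are at most $T^3$ pairs of adjacent intervals $I_1,I_2$, each lying within a regime. By Theorem 3.1 and successive conditioning, $E\exp\{6(Q_{I_1}+Q_{I_2})/13\}\le C$. Since $42/13>3$, w.p.a.1 all such pairs satisfy

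$$Q_{I_1}+Q_{I_2}\le7\log T\le\eta_T.$$

Within a regime, the gain from a split is at most $Q_{I_1}+Q_{I_2}$. So the true regimes are homogeneous and $\tilde m\le m^0$.

Now split the window $[T_j^0-D,T_j^0+D)$ at $T_j^0$. The gain is the squared length of a projection of the data. This projection maps the conditional mean to a vector of squared length $\mathcal J_j(D)>4\eta_T$, and the errors to one of squared length at most $\eta_T$. The gain therefore exceeds $\eta_T$. Thus no homogeneous interval contains the window, and some $\tilde T_l$ is at distance less than $D$ from $T_j^0$. These dates are distinct for distinct $j$. ■

## E Proof of Theorem 3.6

Let $\Omega$ be the event in A4(ii), and put $\varepsilon=T^{-2B}$. For an interval $I$ within a regime, let $\tilde Q_I=S'(G+\varepsilon I_p)^{-1}S$. We first show that

$$P(\{\tilde Q_I>C\log T\}\cap\Omega)\le T^{-3}.\tag{E.1}$$

For $n<4p$ this follows from $\tilde Q_I\le\|u\|^2$. Otherwise use the notation of Appendix A, with the eigenvalues of $A=A_j$ as roots.

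For $i\in\mathcal D$, the spectral projection $P_i=\prod_{l\ne i}(A-\rho_l I_p)/(\rho_i-\rho_l)$ has rank one and norm at most $T^C$. Put $P_0=I_p-\sum_{\mathcal D}P_i$. Let $\Psi_k$ be the Laurent coefficients of $(I_p-zA)^{-1}$ on $|z|=1/r$. Then

$$A^k\mathbf 1\{k\ge0\}=\Psi_k+\sum_{i\in\mathcal D}\rho_i^kP_i.$$

By (A.1) and Cramer's rule, $\|\Psi_k\|\le T^C$ for $|k|\le n$. With $e_k=x_k-Ax_{k-1}$,

$$x_t=A^{t-1}P_0x_1+\sum_{i\in\mathcal D}\rho_i^tP_i\Big(\rho_i^{-1}x_1+\sum_{k=2}^n\rho_i^{-k}e_k\Big)+\sum_{k=2}^n\Psi_{t-k}e_k.$$

On $\Omega$ it follows that

$$\Big\|Xv-g_0(v)-\sum_{i\in\mathcal D}Z_i\theta_i(v)\boldsymbol\rho_i\Big\|\le T^C\|v\|.$$

Here $g_0(v)\in\mathcal E_0$ is nonrandom, $\theta_i(v)$ is the product of $v'$ with a unit eigenvector for $\rho_i$, and $Z_i$ is within $T^C$ of a nonrandom number. Hence the logarithm of $\bar Z_i=\max(|Z_i|,1/\|\boldsymbol\rho_i\|)$ lies in a nonrandom interval of length $CT$.

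Define $V_w$ as in Appendix B, with $\|v\|^2$ in place of $|q|_*^2$. By Lemma A.2, one of at most $T^C$ nonrandom choices of $w$ satisfies

$$T^{-C}V_w\preceq G+\varepsilon I_p\preceq T^CV_w.$$

For $V=T^{-C}V_w$ we then have $\tilde Q_I\le2S'(G+V)^{-1}S$ and $\log\det(I_p+V^{-1}G)\le C\log T$. Lemma A.1(iii) and a union bound prove (E.1).

So w.p.a.1, $\tilde Q_I\le C\log T$ for all such intervals. For $\|v\|\le2T^B$,

$$2v'S-v'Gv\le2\tilde Q_I+2-v'Gv/2.$$

The true coefficients are feasible, so (C.2) still holds. Therefore

$$\mathcal L/2+\hat\gamma(\hat m-m^0)\le C(\hat m+m^0+1)\log T.$$

If $C_0$ is large, this forces $\hat m\le m^0$ and $\mathcal L\le Cm^0\gamma_T+C\log T$. By A3(ii), each true date has a distinct estimated date at distance less than $D$. Hence $\hat m=m^0$, and the display gives the bound on $\mathcal L$. ■

## F Proof of Theorem 3.7

Constants here depend on $\rho$ and $s$, and stochastic orders refer to $P_T$. With zero initial values, $y\mapsto b(L)y$ is a bijection, so we may take $b=1$. Put

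$$w_t=\pi(L)y_t,\qquad e_t(\delta)=\pi^*(L)\{w_t-\delta(L)y_t\},\qquad \|e\|_s^2=\sum_{t=1}^ne_t^2+s^{-2}\sum_{t=n+1}^Te_t^2.$$

Under $P_T$ we have $\pi^*(L)w_t=\varepsilon_t$ for $t\le n$, which is a stable recursion, and $\pi(L)w_t=\varepsilon_t$ for $t>n$. The likelihood ratio is

$$\frac{dP_{T,\delta}}{dP_T}=|\rho|^{d(T-n)}\exp\big\{(\|\varepsilon\|_s^2-\|e(\delta)\|_s^2)/2\big\}.\tag{F.1}$$

*Step 1: Removing the new explosive component.* Solve $\pi(L)\bar w_t=\varepsilon_t$, $n<t\le T$, backwards from $\bar w_t=0$ for $T-d<t\le T$. The backward recursion is stable, so $\bar w_t$ has bounded variance for $n-d<t\le T$. On this range $w-\bar w$ solves the homogeneous equation. Hence

$$w_t=\bar w_t+\operatorname{Re}(W\rho^{t-n}),\qquad W=O_P(1),$$

with $W$ real if $d=1$. Use this identity to define $\bar w_t$ for all earlier $t$. We claim that

$$\|\pi^*(L)\bar w\|_s^2=\|\varepsilon\|_s^2+O_P(1).\tag{F.2}$$

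For $1\le t\le n$, $|\pi^*(L)\bar w_t-\varepsilon_t|\le C|W||\rho|^{t-n}$. So the two sums of squares over $t\le n$ differ by $O_P(1)$.

For the remaining times, let $g_t=\bar w_t\mathbf 1\{n<t\le T\}$. Both $\pi(L)g$ and $\pi^*(L)g$ are supported on $(n,T]$. Their norms are equal, because $|\pi|=|\pi^*|$ on the unit circle. On $(n+d,T]$ they coincide with $\varepsilon$ and $\pi^*(L)\bar w$, respectively. On $(n,n+d]$ all four sequences are $O_P(1)$. This proves (F.2).

*Step 2: Absorbing it by a small change in the root.* For a constant $\kappa_0\ne0$,

$$y_t=\sum_{k=1}^t\operatorname{Re}(\kappa_0\rho^{t-k})w_k.$$

Let $Y=\kappa_0\sum_{k=1}^n\rho^{-k}w_k$. It converges in distribution to a nonzero multiple of $\sum_{k\ge1}\rho^{-k}\varepsilon_k^0$, where the $\varepsilon_k^0$ are independent standard normals. So $Y$ and $1/Y$ are $O_P(1)$. Since $E|w_k|\le C\max(1,|\rho|^{k-n})$,

$$\max_{1-2d\le t\le T}|y_t-\operatorname{Re}(Y\rho^t)|=O_P(T|\rho|^{T-n}).\tag{F.3}$$

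The map $\delta\mapsto\delta(1/\rho)$ is a real linear isomorphism onto $\mathbb R$ if $d=1$ and onto $\mathbb C$ if $d=2$. Define $\delta^*$ by $Y\delta^*(1/\rho)=W\rho^{-n}$. Then $\delta^*=O_P(|\rho|^{-n})$. By (F.3), uniformly in $1-d\le t\le T$,

$$w_t-\delta^*(L)y_t=\bar w_t+O_P(T|\rho|^{T-2n}).$$

The remainder is exponentially small, since $n=\lfloor2T/3\rfloor$. With (F.2) this gives

$$\|e(\delta^*)\|_s^2=\|\varepsilon\|_s^2+O_P(1).\tag{F.4}$$

*Step 3: Mixing over $\delta$.* Let $\Lambda_K$ be the average of (F.1) over the cube $\max_i|\delta_i|\le K|\rho|^{-n}$. Fix $\epsilon>0$. If $K$ is large, then for all large $T$ this cube contains, with probability at least $1-\epsilon$, the cube with center $\delta^*$ and half-side $|\rho|^{-T}$. The smaller cube occupies a fraction $K^{-d}|\rho|^{-d(T-n)}$ of the larger.

The map $\delta\mapsto e(\delta)$ is affine, and $\sum_ty_t^2=O_P(|\rho|^{2T})$ by (F.3). So the average of $\|e(\delta)\|_s^2$ over the smaller cube is $\|e(\delta^*)\|_s^2+O_P(1)$. By (F.1), (F.4) and Jensen's inequality, $\Lambda_K\ge K^{-d}e^{-O_P(1)}$ on the event of containment.

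Hence there is $\eta>0$ with $P_T(\Lambda_K<\eta)\le2\epsilon$ for all large $T$. For such $T$,

$$P_T(E_T)\le2\epsilon+\eta^{-1}E_{P_T}(\Lambda_K\mathbf 1_{E_T})\le2\epsilon+\eta^{-1}\sup_{\|\delta\|\le1/T}P_{T,\delta}(E_T).$$

Let $T\to\infty$ and then $\epsilon\to0$. ■
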